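# Accelerating Coordinate Bouncy Hybrid Samplers on Smooth Log-Concave Targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a target $\pi=e^{-U}$ with condition number $\kappa$, the Gibbs and Zig-Zag samplers can need about $\kappa$ sweeps through the $d$ coordinates. We lower the exponent of $\kappa$ to $2/3$ without paying a power of $d$. Our first sampler attaches two flywheels, driven by a non-conservative force, to each coordinate of the Zig-Zag process, and it preserves $\pi$ exactly. Suppose that $U$ is convex and $C^2$, that $\pi$ has Poincaré constant at most $1/m$, and that $\partial_iU$ is $M_i$-Lipschitz. Then each round reduces the $\chi^2$ divergence by a universal factor, and a stationary round contains on average at most $3\sum_i(M_i/m)^{2/3}$ single-coordinate events. Our second sampler needs no warm start. If $mI\preceq\nabla^2U\preceq LI$ and $\kappa=L/m$, it reaches total variation error $\varepsilon$ with an expected $d\kappa^{2/3}$ partial derivative evaluations, up to logarithms of $d$, $\kappa$, $1/\varepsilon$ and the initial relative entropy.

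## 1 Introduction

Many Markov chain Monte Carlo methods change one coordinate at a time. In regression and graphical models, a sweep through all coordinates costs about as much as one gradient, and the steps need not shrink as the dimension grows. In optimization, coordinate methods keep this advantage when momentum is added (Nesterov, 2012). This paper asks whether coordinate samplers can be accelerated too.

Let $\pi=e^{-U}$ be a density on $\mathbb R^d$ with $mI\preceq\nabla^2U\preceq LI$, and put $\kappa=L/m$. A *query* is an evaluation of one partial derivative of $U$. We omit logarithmic factors in this introduction.

The random scan Gibbs sampler mixes in $d\kappa$ updates from a cold start (Ascolani, Lavenant and Zanella, 2024). The Zig-Zag process of Bierkens, Fearnhead and Roberts (2019) has a velocity, but its flips erase the direction of travel. On correlated Gaussian targets it needs about $\kappa$ flips per coordinate (Bierkens, Kamatani and Roberts, 2023; Lu and Luo, 2026). A ballistic Gibbs sampler has recently been proposed for conditionally conjugate models (*Accelerated Gibbs*, 2027). We assume no conjugacy here.

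Accelerated gradient samplers pay an extra power of $d$. Counting a gradient as $d$ queries, Chen, Chewi, Lu and Zhang (2026) and Yuan, Guo and Chen (2026) use $d^{5/4}\kappa^{1/2}$ queries from a warm start. From a cold start the latter use $d^{5/4}\kappa^{6/7}$, and Chen, Chewi, Rakhlin and Zhang (2026) use $d^{4/3}\kappa^{2/3}$. For $\kappa=2$ and fixed accuracy, $d^{1+o(1)}$ queries suffice if computation between queries is unrestricted (OpenAI, 2026).

Markovic and Sepehri (2018) introduced the Bouncy Hybrid Sampler and its coordinate version; see also Vanetti et al. (2017). In these processes an arbitrary vector field $g$ divides the work between a flow and random bounces. They left open the rate of convergence and the choice of $g$. We use the fact that $g$ need not be a gradient.

Our first process, the *Flywheel Zig-Zag Sampler*, gives each coordinate two auxiliary velocities driven by a constant torque. Bounces then exchange momentum with the flywheels and do not destroy it. Assume that $U$ is convex and $C^2$, that $\pi$ has Poincaré constant at most $1/m$, and that $\partial_iU$ is $M_i$-Lipschitz. From a warm start the sampler needs

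$$\mathcal N=\sum_{i=1}^d(M_i/m)^{2/3}$$

queries (Theorems 4 and 6). When $\nabla^2U\preceq LI$ this is at most $d\kappa^{2/3}$, and it can be much smaller.

Our second process combines coordinate events with a harmonic flow. Under $mI\preceq\nabla^2U\preceq LI$ it needs $d\kappa^{2/3}$ queries from a cold start (Theorem 7). This improves each of the three general cold-start bounds above, and it improves the warm-start bound when $\kappa<d^{3/2}$. We know of no earlier high-accuracy bound for this class that is linear in $d$, up to logarithms, and sublinear in $\kappa$. We do not reach the exponent $1/2$ of optimization.

The proofs build on several earlier ideas. The test function for the first sampler is adapted from $L^2$ hypocoercivity (Andrieu et al., 2021; Lu and Wang, 2022). The second sampler takes its reflection, half-turn and reference point from Chen, Chewi, Lu and Zhang (2026) and Yuan, Guo and Chen (2026), who build on Lee, Shen and Tian (2021). Small velocity jumps that imitate a force appear in Monmarché, Rousset and Zitt (2023). The use of an optimal transport map in entropy hypocoercivity is due to Lu (2026), and Mitra et al. (2026) use random run lengths for Hamiltonian Monte Carlo. Our use of the Santaló inequality follows Fathi (2018).

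### 1.1 Outline

Section 2 collects the known results that we use. Section 3 defines the Flywheel Zig-Zag Sampler and proves its rate of convergence. Section 4 gives its algorithm and cost. Section 5 treats cold starts.

## 2 Background

The letters $c,C$ denote positive universal constants, which may change between occurrences. We write $\psi_d$ for the standard normal law on $\mathbb R^d$. We set $a_\pm=\max\{\pm a,0\}$ and let $[a]_B$ be the point of $[-B,B]$ nearest to $a$. Matrices inside $L^2$ norms carry the Hilbert–Schmidt norm.

### 2.1 Hybrid Samplers with Several Fields

Given finitely many vector fields $g$, a hybrid sampler follows

$$\dot x=v,\qquad \dot v=-\nabla U(x)+\sum_g g(x).$$

For each $g$, at rate $(g(x)\cdot v)_+$, the velocity is reflected in the hyperplane orthogonal to $g(x)$. One field gives the Bouncy Hybrid Sampler. One field along each axis gives the coordinate generator of Markovic and Sepehri (2018, Section 7). If the field along axis $i$ has component $\partial_iU$, this is the Zig-Zag process.

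### 2.2 Functional Inequalities

A density $e^{-W}$ is *$a$-strongly log-concave* if $W-a|x|^2/2$ is convex. Parts (a) and (b) below are standard; see Bakry, Gentil and Ledoux (2014). Part (c) is due to Ascolani, Lavenant and Zanella (2024).

**Proposition 1. [Log-concave measures]**

(a) Let $U$ be convex and $C^2$, and suppose that $m\operatorname{Var}_\pi f\le\int|\nabla f|^2d\pi$ for all smooth $f$. Put $\mathcal L=-\Delta+\nabla U\cdot\nabla$. The functions $\mathcal L\phi$ with $\phi\in C_c^\infty$ are dense among the mean-zero functions in $L^2(\pi)$, and

$$\|\nabla^2\phi\|\le\|\mathcal L\phi\|,\qquad \sqrt m\,\|\nabla\phi\|\le\|\mathcal L\phi\|.$$

(b) If $\varrho$ is $a$-strongly log-concave, then $\varrho*\psi_d$ is $a/(1+a)$-strongly log-concave, and

$$\frac a2W_2^2(\nu,\varrho)\le \mathrm{KL}(\nu|\varrho)\le\frac1{2a}\int\Big|\nabla\log\frac{d\nu}{d\varrho}\Big|^2d\nu .$$

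Every 1-Lipschitz function $G$ satisfies $\varrho(|G-\mathbb E_\varrho G|>t)\le2e^{-at^2/2}$. By the transport inequality, it also satisfies

$$\mathbb E_\nu G^2\le2\,\mathbb E_\varrho G^2+4\,\mathrm{KL}(\nu|\varrho)/a. \tag{1}$$

(c) If $\varrho=e^{-W}$ on $\mathbb R^d$ and $aI\preceq\nabla^2W\preceq bI$, one random scan Gibbs update multiplies $\mathrm{KL}(\cdot|\varrho)$ by at most $1-a/(bd)$.

In the next statement, Hessians of convex functions are taken almost everywhere, in the sense of Alexandrov. For (a) and (b) see McCann (1997) and Villani (2003). Part (c) is Ball's functional Santaló inequality; see Artstein-Avidan, Klartag and Milman (2004).

**Proposition 2. [Gradients of convex functions]**

(a) Let $\nu,\varrho$ be positive densities with finite second moments. There is a finite convex $\Theta$ such that $T=\nabla\Theta$ pushes $\nu$ to $\varrho$ and attains $W_2(\nu,\varrho)$. Almost everywhere, $\nu=\varrho(T)\det\nabla T$.

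(b) For finite convex $\phi$ and measurable $h\ge0$, we have $\int h(\nabla\phi)\det\nabla^2\phi\le\int h$.

(c) Let $\phi$ be even and convex with $0<\int e^{-\phi}<\infty$, and let $\phi^*$ be its Legendre transform. Then $\int e^{-\phi}\int e^{-\phi^*}\le\big(\int e^{-|p|^2/2}dp\big)^2$.

## 3 The Flywheel Zig-Zag Sampler

**Assumption A.** The potential $U$ is convex and $C^2$. The density $\pi=e^{-U}$ satisfies $m\operatorname{Var}_\pi f\le\int|\nabla f|^2d\pi$ for some $m>0$. For each $i$, $|\nabla\partial_iU|\le M_i$ everywhere, where $M_i\ge m$.

Set

$$\lambda=\sqrt m,\qquad \omega_i=(M_i^2/\lambda)^{1/3}.$$

Then $\omega_i\ge\sqrt{M_i}$ and $\sum_i\omega_i/\lambda=\mathcal N$. Decreasing $x_i$ by $t$ raises $U$ by at most $-t\partial_iU+M_it^2/2$, so

$$\int e^{t\partial_iU}d\pi\le e^{M_it^2/2}\qquad(t\in\mathbb R). \tag{2}$$

Split each partial derivative into a bounded part and an excess:

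$$\partial_iU=\omega_is_i+e_i,\qquad s_i=[\partial_iU/\omega_i]_1 .$$

Define $b_i^\pm=\frac12\big(s_i\pm\sqrt{2-s_i^2}\big)$. These functions of $x$ satisfy

$$b_i^++b_i^-=s_i,\qquad (b_i^+)^2+(b_i^-)^2=1. \tag{3}$$

Coordinate $i$ carries three velocities $\xi_i=(v_i,u_i^+,u_i^-)$. In this copy of $\mathbb R^3$, define

$$g_i^+=\omega_i(b_i^+,1,0),\quad g_i^-=\omega_i(b_i^-,0,1),\quad g_i^0=(e_i,0,0),\quad \tau_i=(1,-b_i^+,-b_i^-).$$

The process $(x,\xi)\in\mathbb R^d\times\mathbb R^{3d}$ has four parts.

1. The *flow* is $\dot x_i=v_i$, $\dot v_i=0$, $\dot u_i^\pm=\omega_i$.
2. For each $g\in\{g_i^+,g_i^-,g_i^0\}$, a *bounce* occurs at rate $(g\cdot\xi_i)_+$. It applies to $\xi_i$ the reflection $R_g$ in the plane orthogonal to $g$.
3. At rate $\omega_i$, a *partial refreshment* redraws the component of $\xi_i$ orthogonal to $\tau_i(x)$ from the standard normal law on that plane.
4. At rate $\lambda$, a *full refreshment* redraws $\xi$ from $\psi_{3d}$.

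Bounces and partial refreshments are the *coordinate events*. Each uses one partial derivative. A *round* is the interval between two full refreshments, and $K$ denotes the transition kernel of the position over a round.

One can regard $u_i^\pm$ as the angular velocities of two flywheels whose angles are not recorded. The three fields add up to $(\partial_iU,\omega_i,\omega_i)$, so parts 1 and 2 form a hybrid sampler as in Section 2.1. Its force is a constant torque, which has no potential on a circle.

The purpose of the construction is the momentum

$$p_i=\tau_i\cdot\xi_i=v_i-b_i^+u_i^+-b_i^-u_i^- .$$

Since $\tau_i\perp g_i^\pm$, neither flywheel bounces nor partial refreshments change $p_i$. Let $\mathcal X$ denote differentiation along the flow, and let $\tau_i'$ be the derivative of $\tau_i$ with respect to $s_i$. Then, almost everywhere,

$$\mathcal Xp_i=-\omega_is_i+(\tau_i'\cdot\xi_i)(v\cdot\nabla s_i). \tag{4}$$

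Where $e_i=0$, the first term is the Hamiltonian force $-\partial_iU$. Heuristically, the second has size $M_i/\omega_i$ and is forgotten after time $1/\omega_i$. It therefore acts like friction of strength $M_i^2/\omega_i^3$, which we have set equal to $\lambda$.

Let $\rho=\pi\otimes\psi_{3d}$. Norms and inner products in this section are those of $L^2(\rho)$. Let $E_i$ be the orthogonal projection that averages over a partial refreshment of $\xi_i$. Within a round, the generator and its formal adjoint are

$$
\begin{aligned}
\mathcal A&=\mathcal X+\sum_g(g\cdot\xi)_+(R_g-I)+\sum_i\omega_i(E_i-I),\\
\mathcal A^*&=-\mathcal X+\sum_g(g\cdot\xi)_-(R_g-I)+\sum_i\omega_i(E_i-I).
\end{aligned}
$$

Call $\Phi$ *regular* if it is absolutely continuous along flow lines and both $\Phi$ and $\mathcal X\Phi$ grow at most polynomially.

**Proposition 3. [Invariant density]** Under Assumption A, the process does not explode and $\rho$ is invariant. Let $f$ be bounded, and let $F(x,\xi)$ be the expected value of $f$ at the end of a round begun at $(x,\xi)$. Then, for every regular $\Phi$,

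$$\lambda\langle F-f,\Phi\rangle=\langle F,\mathcal A^*\Phi\rangle, \tag{5}$$

$$\|F\|^2+\sum_i\frac{\omega_i}\lambda\|F-E_iF\|^2\le\langle f,F\rangle. \tag{6}$$

*Proof.* Bounces preserve $|\xi|$, the flow increases it at most linearly, and refreshments have constant rates. The state and the rates are thus almost surely bounded on bounded time intervals, which excludes explosion.

Conditioning on the first event shows that $F$ is absolutely continuous along flow lines and that $\mathcal AF=\lambda(F-f)$ almost everywhere. Since $F$ is bounded, it is regular.

The flow preserves volume, $\mathcal X\log\rho=-\sum_g g\cdot\xi$, and $\rho$ has all moments. Integration by parts gives

$$\langle\mathcal XF,\Phi\rangle=-\langle F,\mathcal X\Phi\rangle+\sum_g\langle F,(g\cdot\xi)\Phi\rangle .$$

Each $R_g$ preserves $\rho$ and changes the sign of $g\cdot\xi$, so

$$\langle(g\cdot\xi)_+(R_gF-F),\Phi\rangle=\langle F,(g\cdot\xi)_-R_g\Phi-(g\cdot\xi)_+\Phi\rangle .$$

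Adding these identities and using $E_i^*=E_i$ proves (5).

The choice $\Phi=1$ gives $\int F\,d\rho=\int f\,d\rho$. This holds for any exponential law of the round's duration, so uniqueness of Laplace transforms gives invariance within a round. Full refreshments also preserve $\rho$.

Finally, the choice $\Phi=F$ gives

$$2\lambda\langle F-f,F\rangle=\langle F,(\mathcal A+\mathcal A^*)F\rangle=-\frac12\sum_g\int|g\cdot\xi|(R_gF-F)^2d\rho-2\sum_i\omega_i\|F-E_iF\|^2,$$

which implies (6). ∎

### 3.1 Rate of Convergence

**Theorem 4. [Convergence of the Flywheel Zig-Zag Sampler]** Under Assumption A, for every initial law $\mu$ and every $n\ge0$,

$$\chi^2(\mu K^n|\pi)\le e^{-cn}\chi^2(\mu|\pi),$$

where $c>0$ is universal. At stationarity, the expected number of coordinate events in a round is at most $3\mathcal N$.

We first show that the excess $e_i$ is harmless.

**Lemma 5.** Under Assumption A, every $z\in C_c^1(\mathbb R^d)$ satisfies $\|e_iz\|^2\le8\|\partial_iz\|^2+C\lambda^2\|z\|^2$.

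*Proof.* Put $w(a)=a\min\{a^6/\omega_i^6,1\}$, evaluated at $a=\partial_iU(x)$. Then $e_i^2\le aw$ and $w^2\le aw$. Also $0\le w'\le7\min\{a^6/\omega_i^6,1\}$.

If $a^2\ge28M_i$, then $M_iw'\le aw/4$. Otherwise $M_iw'\le CM_i^4/\omega_i^6=C\lambda^2$. Let $I=\int aw\,z^2d\pi$. Integration by parts in $x_i$ gives

$$I\le\int\big(M_iw'z^2+2wz\,\partial_iz\big)d\pi\le\frac I4+C\lambda^2\|z\|^2+\frac I4+4\|\partial_iz\|^2 .$$

Rearranging proves the claim. ∎

*Proof of Theorem 4.* Let $f=f(x)$ be bounded with mean zero, and take $F$ from Proposition 3. The average of $F$ over $\xi$ is $h=Kf$, which has mean zero. Put

$$\mathcal D=\|F-h\|^2+\sum_i\frac{\omega_i}\lambda\|F-E_iF\|^2 .$$

Inequality (6) becomes

$$\|h\|^2+\mathcal D\le\langle f,h\rangle. \tag{7}$$

We will show that $\|h\|^2\le C\mathcal D$.

Fix $\phi\in C_c^\infty$, and set $Z=\nabla\phi$ and $\Phi=\sum_iZ_ip_i$. This function is regular, has zero average over $\xi$, and satisfies $\|\Phi\|^2=2\|Z\|^2$. The only coordinate events that change it are the bounces on $g_i^0$, which add $-2Z_iv_i$. By (4),

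$$\mathcal A^*\Phi=\mathcal L\phi-S+S'-\sum_iN_i,$$

where

$$
\begin{aligned}
S&=\sum_{i,j}\partial_jZ_i\,(v_jp_i-\delta_{ij}),\\
S'&=\sum_iZ_i\big(e_i(v_i^2-1)-|e_i|\,v_i|v_i|\big),\\
N_i&=Z_i\,(\tau_i'\cdot\xi_i)(v\cdot\nabla s_i).
\end{aligned}
$$

Given $x$, the term $S$ is a centered Gaussian quadratic form whose matrix has squared norm $2|\nabla Z|^2$. Hence $\|S\|\le2\|\nabla Z\|$.

Given $x$, the summands of $S'$ are independent and centered. By Lemma 5,

$$\|S'\|^2=5\sum_i\|e_iZ_i\|^2\le C\big(\|\nabla Z\|^2+\lambda^2\|Z\|^2\big).$$

The term $N_i$ is the reason for using two flywheels. By (3), $|\tau_i|$ is constant, so $\tau_i'$ lies in the plane that a partial refreshment redraws. Consequently $E_i[(\tau_i'\cdot\xi_i)v_j]=0$ for $j\ne i$. For $j=i$, this average equals the first component of $\tau_i'$, which is also zero. Thus $E_iN_i=0$.

Moreover, $|\tau_i'|^2=1/(2-s_i^2)\le1$, and $\tau_i'\cdot\xi_i$ is independent of $v$ given $x$. Therefore

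$$\|N_i\|^2\le\frac{M_i^2}{\omega_i^2}\|Z_i\|^2=\lambda\omega_i\|Z_i\|^2 .$$

The Cauchy–Schwarz inequality now gives

$$\Big|\sum_i\langle F,N_i\rangle\Big|=\Big|\sum_i\langle F-E_iF,N_i\rangle\Big|\le\sqrt{\mathcal D}\;\lambda\|Z\| .$$

Insert these bounds into (5) and apply Proposition 1(a):

$$\langle h,\mathcal L\phi\rangle=\langle F-h,\lambda\Phi+S-S'\rangle+\sum_i\langle F,N_i\rangle\le C\sqrt{\mathcal D}\,\|\mathcal L\phi\| .$$

Letting $\mathcal L\phi$ tend to $h$ proves $\|h\|^2\le C\mathcal D$. With (7), this gives $(1+1/C)\|Kf\|\le\|f\|$. The bound extends to all mean-zero $f\in L^2(\pi)$ and passes to the adjoint of $K$, which proves the $\chi^2$ estimate.

For the event count, use $\mathbb E_\rho(g\cdot\xi)_+\le0.4\,\mathbb E_\pi|g|$. We have $|g_i^\pm|\le\sqrt2\,\omega_i$, and (2) gives $\mathbb E_\pi|e_i|\le\sqrt{M_i}\le\omega_i$. The mean event rate of coordinate $i$ is therefore less than $3\omega_i$. A round has mean duration $1/\lambda$. ∎

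**Remarks.**

- The constants $M_i$ bound the rows of the Hessian, so $\mathcal N$ can be smaller even than $d\sqrt\kappa$. Take $U=U_0(x)+d^{-1/2}U_1(x_1+\dots+x_d)$, with $mI\preceq\nabla^2U_0\preceq I$ and $0\le U_1''\le1$. Then $\mathcal N\le d(2/m)^{2/3}$, while $d\sqrt\kappa$ can be of order $d^{5/4}m^{-1/2}$.
- The sharpest bound of Ascolani, Lavenant and Zanella uses upper bounds only on the diagonal of the Hessian. It can be smaller than $\mathcal N$ when the off-diagonal entries dominate the rows.

## 4 Flywheel Zig-Zag Algorithm

We simulate the process by thinning, with each bounce rate of coordinate $i$ capped at $\Lambda\omega_i$. A round consists of the following steps.

1. Draw $\xi\sim\psi_{3d}$ and a duration from $\mathrm{Exp}(\lambda)$.
2. Follow the flow for an exponential time of rate $(3\Lambda+1)\sum_i\omega_i$. Stop if the round ends first.
3. Choose $i$ with probability proportional to $\omega_i$, and query $\partial_iU(x)$.
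4. With probability $1/(3\Lambda+1)$, partially refresh $\xi_i$. Otherwise choose $g$ uniformly from $\{g_i^+,g_i^-,g_i^0\}$, and apply $R_g$ with probability $\min\{1,(g\cdot\xi_i)_+/(\Lambda\omega_i)\}$.
5. Return to step 2.

Each coordinate can be stored with the time of its last update and advanced only when it is read. A pass through steps 2–4 then takes $O(1)$ operations besides the query.

**Theorem 6. [Cost from a warm start]** Suppose that Assumption A holds and that $1+\chi^2(\mu|\pi)\le W$. Let $0<\varepsilon<1/2$ and $\ell=\log(2\mathcal NW/\varepsilon)$. With $n=\Lambda=\lceil C\ell\rceil$, the law of the position after $n$ rounds started from $\mu$ is within $\varepsilon$ of $\pi$ in total variation. The expected number of queries is at most $C\mathcal N\ell^2$.

*Proof.* By Theorem 4, the uncapped process has error at most $\varepsilon/2$. Couple it to the algorithm until it makes a bounce that the cap suppresses. For a field $g$ of coordinate $i$, such bounces have rate $(g\cdot\xi_i-\Lambda\omega_i)_+$.

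Under $\rho$, the variable $g\cdot\xi_i/\omega_i$ has the law of a standard normal variable times the independent factor

$$|g|/\omega_i\le\sqrt2+|\partial_iU|/\sqrt{M_i}.$$

By (2), its tails are bounded by $Ce^{-ct}$. If $P(x)$ is the probability that the coupling fails from $x$, it follows that $\int P\,d\pi\le Cn\mathcal Ne^{-c\Lambda}$. Hence

$$\int P\,d\mu\le\Big(W\int P\,d\pi\Big)^{1/2}\le\varepsilon/2 .$$

The expected number of queries is $n(3\Lambda+1)\mathcal N$. ∎

## 5 A Quadratic Coordinate Sampler for Cold Starts

From a cold start, $\log W$ is typically of order $d$, and Theorem 6 loses its advantage. This section gives a sampler that contracts relative entropy. Like the Quadratic Bouncy Hybrid Sampler, it has a harmonic flow. Its event rates are constant, at the price of a small bias that we control.

**Assumption B.** The potential $U$ is $C^2$ and $mI\preceq\nabla^2U\preceq LI$, with $m>0$.

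Rescale space so that $L=\kappa^{-1/3}/4$, and hence $m=\kappa^{-4/3}/4$. Given a parameter $B\ge1$, set

$$\lambda=\sqrt m=8L^2=\tfrac12\kappa^{-2/3},\qquad \omega=B^4,\qquad \sigma=L/B^2,\qquad a=\sqrt{1-\sigma^2}.$$

Let $\Pi$ be the law of $(X,Y)$, where $X\sim\pi$ and $Y-X\sim\psi_d$ is independent of $X$. Write $e^{-\widetilde U}$ for the density of $Y$. The conditional density of $X$ given $Y=y$ is

$$q_y(x)\propto e^{-U(x)-|x-y|^2/2}.$$

Its potential has Hessian between $I$ and $\frac54I$. We assume exact draws from $q_y$ until Section 5.4.

A *half-turn* updates $x$ with $y$ fixed. Draw $\bar x\sim q_y$ and $v\sim\psi_d$ independently, and define

$$r(x)=\nabla U(x)-\nabla U(\bar x),\qquad \bar r_i=[r_i]_{BL},\qquad e_i=r_i-\bar r_i .$$

Run the following process up to the first positive zero $t_*$ of the sine function, and keep the final position.

1. The *flow* is $\dot x=v$, $\dot v=y-x-\nabla U(\bar x)$.
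2. Each coordinate receives *soft bounces* at rate $\omega$. Draw $\zeta\sim\psi_1$ and put $\theta=\bar r_i/(\omega\sigma)$. Change the sign of $\zeta$ with probability $(\theta[\zeta]_B)_+$, and replace $v_i$ by $av_i+\sigma\zeta$.
3. Each coordinate receives *kicks* at rate $\omega$. A kick replaces $v_i$ by $v_i-e_i/\omega$.

Since $|\theta|\le1/B$, step 2 is well defined. After the sign change, $\zeta$ has density $(1-\theta[\zeta]_B)\psi_1(\zeta)$.

A *round* started from $X$ consists of the following steps.

1. Draw $Y$ from the normal law with mean $X$ and covariance $I$.
2. Update $X$ by a half-turn.
3. With probability $1-\lambda$, replace $Y$ by $2X-Y$ and return to step 2.
4. Otherwise output either $X$ or a fresh draw from $q_Y$, with equal probabilities.

**Theorem 7. [Cost from a cold start]** Suppose that Assumption B holds and that $\mathrm{KL}(\mu_0|\pi)\le H_0$. Let $0<\varepsilon<1/2$ and $\ell=\log(d\kappa(2+H_0)/\varepsilon)$. Starting from $\mu_0$, run $\lceil C\ell\rceil$ rounds with $B^2=C\ell$, implemented as in Section 5.4. The law of the output is within $\varepsilon$ of $\pi$ in total variation, and the expected number of queries is at most

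$$C\,d\,\kappa^{2/3}\ell^3 .$$

For any point $x_0$, we may take $\mu_0$ to be normal with mean $x_0$ and covariance $I/L$. Proposition 1(b) then allows $H_0=\kappa d+|\nabla U(x_0)|^2/m$.

For the proof, let $\mathsf H$ denote entropy relative to $\Pi$ or to the appropriate marginal of $\Pi$. For a law $\alpha$ of $(X,Y)$, the chain rule reads

$$\mathsf H(\alpha)=\mathsf H(\alpha_Y)+\mathcal J(\alpha)=\mathsf H(\alpha_X)+\mathcal K(\alpha).$$

Here $\mathcal J$ is the mean entropy of $X$ given $Y$, relative to $q_Y$. Likewise $\mathcal K$ is the mean entropy of $Y-X$ given $X$, relative to $\psi_d$. Finite $\mathsf H$ implies finite second moments.

We write $Q$ for the half-turn kernel and $R$ for the reflection $(x,y)\mapsto(x,2x-y)$. The reflection preserves $\Pi$.

### 5.1 The Half-Turn

The first lemma bounds the mean force with an error that does not depend on the test vector $z$.

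**Lemma 8.** For all $y,z\in\mathbb R^d$ and every law $\nu$ with $\mathrm{KL}(\nu|q_y)<\infty$,

$$\mathbb E_\nu[z\cdot\nabla U]\ge\widetilde U(y)-\widetilde U(y-z)-\mathrm{KL}(\nu|q_y).$$

*Proof.* Put $D(x)=U(x-z)-U(x)$. Its Hessian lies between $-LI$ and $LI$. Convexity and smoothness of $U$ give

$$z\cdot\nabla U\ge-D+\frac1{2L}|\nabla D|^2\ge-D+2|\nabla D|^2. \tag{8}$$

Let $G^2=\mathbb E_\nu|\nabla D|^2$ and $w=W_2(\nu,q_y)$. The density $q'\propto q_ye^{-D}$ is 1-strongly log-concave, and $\int q_ye^{-D}=e^{\widetilde U(y)-\widetilde U(y-z)}$. By Proposition 1(b),

$$\mathbb E_{q_y}D+\widetilde U(y)-\widetilde U(y-z)=\mathrm{KL}(q_y|q')\le\tfrac12(G+Lw)^2\le G^2+\tfrac1{16}w^2 .$$

Taylor expansion along an optimal coupling gives

$$\mathbb E_\nu D-\mathbb E_{q_y}D\le Gw+\tfrac L2w^2\le G^2+\tfrac38w^2 .$$

Add these inequalities, apply (8), and use $w^2/2\le\mathrm{KL}(\nu|q_y)$. ∎

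**Proposition 9. [Entropy and drift of a half-turn]** There are numbers $\eta=C/B^2$ and $\delta=Cde^{-cB^2}$ with the following property. Let $\mathsf H(\alpha)<\infty$, and put

$$\beta=\alpha Q,\qquad \nu=\alpha_Y=\beta_Y,\qquad \mathcal J^*=(1+\lambda\eta)\mathcal J(\alpha)+\delta.$$

Then $\mathcal J(\beta)\le\mathcal J^*$. Moreover, every vector field $Z\in L^2(\nu)$ satisfies

$$
\begin{aligned}
(\mathbb E_\alpha+\mathbb E_\beta)\big[Z(Y)\cdot(Y-X)\big]\ge{}&2\,\mathbb E_\nu\big[\widetilde U(Y)-\widetilde U(Y-Z(Y))\big]\\
&-2\mathcal J^*-\|Z\|_{L^2(\nu)}\big(\lambda\sqrt{\mathcal J^*}+\sqrt\delta\big).
\end{aligned}\tag{9}
$$

*Proof.* Condition on $y$ and $\bar x$. Let $J_t$ be the entropy of $(X_t,V_t)$ relative to $\varrho=q_y\otimes\psi_d$. The average of $J_0$ over $(y,\bar x)$ is $\mathcal J(\alpha)$.

*Entropy balance.* Approximate the process by applying its three parts in turn, each for a short time $h$.

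The flow preserves volume, and the derivative of $-\log\varrho$ along it is $r\cdot v$. It therefore changes the entropy by $\mathbb E\int_0^h r\cdot v\,dt$.

Next, perform at most one soft bounce, choosing each coordinate with probability $h\omega$. If $v_i$ and $\zeta$ are independent standard normals, then $\zeta$ given $av_i+\sigma\zeta=v'$ is normal with mean $\sigma v'$ and variance $a^2$. This step thus maps $\varrho$ to $(1+h\sum_ik_i)\varrho$, where

$$k_i(x,v)=-\frac{\bar r_i}\sigma\int[\sigma v_i+a\zeta]_B\,\psi_1(d\zeta).$$

By data processing and $\log(1+t)\le t$, the entropy rises by at most $h\,\mathbb E\sum_ik_i$, with the expectation taken after the step.

Finally, perform at most one kick in the same way. Kicks preserve volume. By convexity of entropy, the rise is at most $h\,\mathbb E\big[-e\cdot v+|e|^2/(2\omega)\big]$.

As $h\to0$, this scheme converges in law to the half-turn process. Expectations of continuous functions of quadratic growth also converge, because the rates are constant and all updates have linear growth. Lower semicontinuity of entropy gives

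$$J_t\le J_0+\int_0^t\mathbb E\Big[\sum_i(\bar r_iv_i+k_i)+\frac{|e|^2}{2\omega}\Big]ds. \tag{10}$$

In particular, $J_t$ is bounded on $[0,t_*]$.

*Size of the integrand.* Without the clipping in $k_i$, the sum in (10) would vanish. Since $|\bar r_i|\le BL$,

$$|\bar r_iv_i+k_i|\le B^3\int(|\zeta|-B/2)_+\,\psi_1(d\zeta)+BL\Big(|v_i|-\frac B{2\sigma}\Big)_+ .$$

Since $\sigma\le1/4$, the last positive part is at most $(4\sigma/B)(|v_i|-B)_+^2$. Define

$$G_1=|e(x)|/L,\qquad G_2=\Big(\sum_i(|v_i|-B)_+^2\Big)^{1/2}.$$

The expression in brackets in (10) is then at most $Cde^{-cB^2}+\lambda B^{-2}(G_1^2+G_2^2)$.

Both $G_1$ and $G_2$ are 1-Lipschitz. By (1), at time $s$,

$$\mathbb E(G_1^2+G_2^2)\le2\,\mathbb E_\varrho(G_1^2+G_2^2)+8J_s .$$

For $(x,\bar x)\sim q_y\otimes q_y$, each $r_i/L$ is centered and $\sqrt2$-Lipschitz. Concentration therefore bounds the average of $\mathbb E_\varrho(G_1^2+G_2^2)$ over $\bar x$ by $Cde^{-cB^2}$.

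Apply Grönwall's inequality to (10) and average over $(y,\bar x)$. This gives

$$\mathbb EJ_t\le\mathcal J^*\qquad(0\le t\le t_*). \tag{11}$$

Discarding $V_{t_*}$ and $\bar x$ cannot increase relative entropy, so $\mathcal J(\beta)\le\mathcal J^*$.

*Drift.* We have $\int\zeta[\zeta]_B\,d\psi_1=\psi_1([-B,B])$. The two kinds of jumps therefore give $v_i$ the drift

$$-\gamma v_i-r_i+\bar r_i\,\psi_1(|\zeta|>B),\qquad \gamma=\omega(1-a)\le\omega\sigma^2=\lambda/8 .$$

Still conditioning on $(y,\bar x)$, the mean $w_t=y-\mathbb EX_t$ satisfies

$$\ddot w_t+w_t=\mathbb E\nabla U(X_t)+\gamma\,\mathbb EV_t+o_t,$$

where $|o_t|\le BL\sqrt d\,\psi_1(|\zeta|>B)\le\sqrt\delta/2$, after enlarging the constant in $\delta$.

Multiply by $\sin t$ and integrate over $[0,t_*]$. The left side becomes $w_0+w_{t_*}$, and $\int_0^{t_*}\sin t\,dt=2$. Take the inner product with $Z(y)$. Apply Lemma 8 to the first term on the right, and $|\mathbb EV_t|\le\sqrt{2J_t}$ to the second. Averaging over $(y,\bar x)$ and using (11) proves (9). ∎

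### 5.2 The Reflection

Let $\nu$ be a positive density with $\mathsf H(\nu)<\infty$. Let $T=\nabla\Theta$ be the optimal map from $\nu$ to $e^{-\widetilde U}$, and put $Z(y)=y-T(y)$. Propositions 1(b) and 2(a) give

$$\lambda^2\|Z\|_{L^2(\nu)}^2\le3\mathsf H(\nu),\qquad \mathsf H(\nu)=\mathbb E_\nu\big[\widetilde U-\widetilde U\circ T+\log\det\nabla T\big]. \tag{12}$$

Each term in the last expectation is integrable, because $\widetilde U$ has quadratic growth. For a law $\beta$ of $(X,Y)$, define the linear functional

$$\Psi(\beta)=\mathbb E_\beta\big[Z(Y)\cdot(Y-X)+\log\det\nabla T(Y)\big].$$

**Lemma 10.** If both expectations exist and are finite, then $\Psi(\beta)+\Psi(\beta R)\le4\mathcal K(\beta)$.

*Proof.* We may assume $\mathcal K(\beta)<\infty$. Fix $x$, write $p=y-x$, and put

$$\phi(p)=\tfrac12\big(\Theta(x+p)+\Theta(x-p)\big).$$

This function is even and convex. The range of $T$ is dense, so $\Theta$ grows superlinearly and $e^{-\phi}$ is integrable.

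The sum of the two integrands is

$$2|p|^2-2p\cdot\nabla\phi(p)+\log\det\nabla T(x+p)+\log\det\nabla T(x-p).$$

By concavity of $\log\det$, it is at most $4w(p)$, where

$$w=\tfrac12\big(|p|^2-p\cdot\nabla\phi+\log\det\nabla^2\phi\big).$$

Now $p\cdot\nabla\phi=\phi+\phi^*(\nabla\phi)$. The Cauchy–Schwarz inequality and Proposition 2(b),(c) give

$$\int e^w\,d\psi_d\le\frac{\big(\int e^{-\phi}\big)^{1/2}\big(\int e^{-\phi^*(\nabla\phi)}\det\nabla^2\phi\big)^{1/2}}{\int e^{-|p|^2/2}dp}\le1 .$$

By the variational formula for entropy, the conditional mean of $w$ is at most the conditional entropy of $p$ relative to $\psi_d$. Average over $x$. ∎

### 5.3 Contraction over a Round

**Proposition 11. [Entropy contraction]** Suppose that Assumption B holds and that $B$ exceeds a universal constant. If a round maps $\mu$ to $\mu'$ and $\mathsf H(\mu)<\infty$, then

$$\mathsf H(\mu')\le(1-c)\mathsf H(\mu)+Cd\kappa^{4/3}e^{-cB^2}.$$

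*Proof.* Take $B$ large enough that $\eta\le1/2$. Let $\alpha_0$ be the law of $(X,Y)$ after step 1 of the round. Then $\mathsf H(\alpha_0)=\mathsf H(\mu)$, $\mathcal K(\alpha_0)=0$ and $\alpha_0R=\alpha_0$. Define

$$\alpha=\sum_{k\ge0}\lambda(1-\lambda)^k\alpha_0(QR)^k,\qquad \beta=\alpha Q .$$

The law on entering step 4 is $\beta$, and

$$\alpha=\lambda\alpha_0+(1-\lambda)\beta R. \tag{13}$$

*The entropy budget.* Since $(1-\lambda)(1+\lambda\eta)<1$, Proposition 9 and convexity show that $\mathsf H(\alpha)$ is finite. Put

$$\bar H=(1+\lambda\eta)\mathsf H(\alpha)+\delta.$$

Proposition 9 gives $\mathsf H(\beta)\le\bar H$, and (13) gives $\mathsf H(\alpha)\le\lambda\mathsf H(\mu)+(1-\lambda)\bar H$. Solving for $\bar H$,

$$\bar H\le\frac{(1+\eta)\mathsf H(\mu)+\delta/\lambda}{1-\eta}. \tag{14}$$

Let $\nu=\alpha_Y=\beta_Y$, and define

$$\mathcal D=\big(\bar H-\mathsf H(\beta_X)\big)+\big(\bar H-\mathsf H(\nu)\big).$$

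Both brackets are nonnegative. By the chain rule, each of $\mathcal K(\beta)$, $\mathcal J(\alpha)$, $\mathcal J(\beta)$ and $\mathcal J^*$ is at most $\mathcal D$. Convexity and data processing in step 4 give

$$\mathsf H(\mu')\le\tfrac12\big(\mathsf H(\beta_X)+\mathsf H(\nu)\big)=\bar H-\mathcal D/2. \tag{15}$$

*A lower bound on $\mathcal D$.* The density $\nu$ is positive, since $\nu\ge\lambda\,\mu*\psi_d$. Use it to define $T$, $Z$ and $\Psi$. The functional $\Psi$ has an integrable integrand under $\alpha$ and $\beta$, and hence by (13) under $\alpha_0$ and $\beta R$.

Combining (9) with (12) gives

$$\Psi(\alpha)+\Psi(\beta)\ge2\mathsf H(\nu)-2\mathcal D-\|Z\|\big(\lambda\sqrt{\mathcal D}+\sqrt\delta\big). \tag{16}$$

Lemma 10 gives $\Psi(\alpha_0)\le0$ and $\Psi(\beta R)\le4\mathcal D-\Psi(\beta)$. By (13),

$$\Psi(\alpha)+(1-\lambda)\Psi(\beta)\le4\mathcal D .$$

Under either $\alpha$ or $\beta$, the conditional mean of $X$ given $Y$ is within $\sqrt{2\mathcal D}$ of the mean of $q_Y$, in $L^2(\nu)$. This follows from Proposition 1(b). Thus $|\Psi(\beta)-\Psi(\alpha)|\le2\|Z\|\sqrt{2\mathcal D}$, and therefore

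$$(1-\lambda/2)\big(\Psi(\alpha)+\Psi(\beta)\big)\le4\mathcal D+\lambda\|Z\|\sqrt{2\mathcal D}. \tag{17}$$

Use $\lambda\le1/2$ and $\lambda\|Z\|\le\sqrt{3\mathsf H(\nu)}$ in (16) and (17). We obtain

$$\mathsf H(\nu)\le C\mathcal D+C\sqrt{\mathsf H(\nu)}\,\big(\sqrt{\mathcal D}+\sqrt\delta/\lambda\big).$$

Young's inequality now yields

$$\bar H\le\mathsf H(\nu)+\mathcal D\le C\mathcal D+C\delta/\lambda^2 .$$

By (15), $\mathsf H(\mu')\le(1-c)\bar H+C\delta/\lambda^2$, with $c$ independent of $B$. Insert (14), take $B$ so large that $\eta$ is small compared with $c$, and use $\lambda^{-2}=4\kappa^{4/3}$. ∎

### 5.4 Algorithm and Cost

It remains to implement the draws from $q_y$. First evaluate $\nabla U(y)$. If its norm exceeds $\Gamma=e^{C\ell}$, stop the whole algorithm and output the current position. Otherwise start from the normal law with mean $y$ and covariance $I$, and make $\lceil Cd\ell\rceil$ random scan Gibbs updates for $q_y$.

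Each Gibbs update samples a density proportional to $e^{-w(t)}$ on $\mathbb R$, where $1\le w''\le5/4$. It can be performed exactly using only derivatives.

1. From the current coordinate, iterate $t\leftarrow t-w'(t)$ until reaching a point $t_0$ with $|w'(t_0)|\le1$.
2. Propose $t$ from the normal law with mean $t_0-w'(t_0)$ and variance 1.
3. Accept if a Poisson process between $t_0$ and $t$, with intensity $|w'(s)-w'(t_0)-(s-t_0)|$, has no points. Simulate it by thinning from the intensity $|s-t_0|/4$. After a rejection, return to step 2.

The integral of the intensity in step 3 is $w(t)-w(t_0)-w'(t_0)(t-t_0)-(t-t_0)^2/2$, so the accepted point has the required law. A proposal uses on average $\mathbb E(t-t_0)^2/8\le1/4$ queries. By Jensen's inequality, it is accepted with probability at least $e^{-1/4}$.

*Proof of Theorem 7.* Let $n=\lceil C\ell\rceil$ be the number of rounds. With exact draws from $q_y$, Proposition 11 and Pinsker's inequality give final error at most $\varepsilon/3$. They also keep the entropy bounded, so (14) gives $\bar H\le C(1+H_0)$ in every round.

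We next bound the probability that this ideal chain meets the stopping rule. The expected occupation measure of the values of $Y$ in a round is $\nu/\lambda$. By (2) and smoothness, $\int|\nabla U|^2e^{-\widetilde U}\le2Ld+2L^2d\le d$. Inequality (1) then gives

$$\mathbb E_\nu|\nabla U|^2\le C(d+\kappa\bar H).$$

By Markov's inequality, the probability of stopping is at most

$$\frac{Cn\big(d+\kappa(1+H_0)\big)}{\lambda\Gamma^2}\le\varepsilon/3 .$$

Now suppose $|\nabla U(y)|\le\Gamma$. By Proposition 1(b), the initial law of the Gibbs sampler has entropy at most $\Gamma^2+d$ relative to $q_y$. By Proposition 1(c), $Cd\ell$ updates bring its total variation error below $\varepsilon\lambda/(6n)$. The ideal chain makes at most $2n/\lambda$ conditional draws in expectation. Coupling the draws one at a time adds at most $\varepsilon/3$ to the error.

Finally we count queries. Each iteration in step 1 of a Gibbs update divides $|w'|$ by at least 4. Entropy does not increase along the Gibbs chain, so (1) bounds the second moment of the starting value of $w'$ by $C(\Gamma^2+d)$. By Jensen's inequality, an update costs $O(\ell)$ queries in expectation.

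A conditional draw thus costs $O(d\ell^2)$. The rest of a half-turn costs $d+2d\omega t_*=O(d\ell^2)$ in expectation. The expected number of half-turns is at most $n/\lambda=O(\kappa^{2/3}\ell)$, which proves the bound. ∎

## 6 Conclusion

The freedom to choose the fields of a hybrid sampler can change how its cost grows with the condition number. For log-concave targets satisfying Assumption A, two flywheels per coordinate give an exactly invariant process that relaxes in $O(\sum_i(M_i/m)^{2/3})$ events. For smooth strongly log-concave targets, a harmonic flow with soft coordinate bounces uses $d\kappa^{2/3}$ queries from a cold start, up to logarithms.

Two questions remain. We do not know whether the bound in terms of the $M_i$ can be achieved from a cold start. We also prove no lower bound. The full analogue of accelerated coordinate descent would be $\sum_i\sqrt{L_i/m}$ queries when only $\partial_{ii}U\le L_i$ is assumed, and our results do not reach it.
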